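\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\gra}{\operatorname{gra}}

\title{A note on tangent planes and the convergence of the primal-dual hybrid gradient algorithm for monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nurbekyan's ergodic convergence theorem for the Bregman primal-dual hybrid gradient (PDHG) algorithm for monotone inclusions. It follows the height of a tangent plane above one fixed point, and it needs nothing from monotone operator theory beyond the definitions.
\end{abstract}

\section{Introduction}

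Let $A$ and $B$ be maximally monotone operators on real Hilbert spaces $\mathcal{H}_1$ and $\mathcal{H}_2$, and let $C:\mathcal{H}_1\to\mathcal{H}_2$ be bounded and linear. The inclusion $0\in Ax+C^*(B(Cx))$ and its dual together form the problem
\begin{equation}\label{eq:main}
    \text{find}~(x,y)\in\mathcal{H}_1\times\mathcal{H}_2~\text{such that}\quad -C^*y\in Ax,\quad Cx\in B^{-1}y.
\end{equation}
If $A=\partial f_1$ and $B=\partial f_2$ with $f_1,f_2$ proper, convex and lower semicontinuous, its solutions are the saddle points of $f_1(x)+\langle Cx,y\rangle-f_2^*(y)$.

For this convex case, Chambolle and Pock~\cite{cp11,cp16} analyzed the iteration
\begin{equation}\label{eq:pdhg}
    \begin{cases}
    x^{n+1}=(I+\tau A)^{-1}(x^n-\tau C^*y^n),\\
    y^{n+1}=(I+\sigma B^{-1})^{-1}\big(y^n+\sigma C(2x^{n+1}-x^n)\big),
    \end{cases}
    \qquad \tau,\sigma>0,\quad \tau\sigma\|C\|^2<1,
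\end{equation}
as well as a Bregman variant, with emphasis on the ergodic sequences
\begin{equation}\label{eq:ergodic}
    X^N=\frac1N\sum_{n=1}^N x^n,\qquad Y^N=\frac1N\sum_{n=1}^N y^n.
\end{equation}
V\~u~\cite{vu13} proved weak convergence of~\eqref{eq:pdhg} for general $A,B$. Nurbekyan~\cite{nurbekyan23} treated the Bregman variant for general $A,B$, and showed that~\eqref{eq:ergodic} is bounded and that its weak cluster points solve~\eqref{eq:main}. His proof follows~\cite{cp16}. It introduces a gap function as a supremum over $Ax\times B^{-1}y$, estimates it along a general two-block step by two three-point identities, and regroups the coupling terms so that they telescope.

A shorter route can be assembled from the literature. He and Yuan~\cite{hy12} observed that~\eqref{eq:pdhg} is a proximal point method for the Kuhn--Tucker operator $(x,y)\mapsto(Ax+C^*y)\times(B^{-1}y-Cx)$. The Bregman form of this observation appears, for subdifferentials, in Valkonen~\cite{valkonen19} and Jiang and Vandenberghe~\cite{jv23}. One then shows that the Kuhn--Tucker operator is maximally monotone, which is usually done with a sum theorem~\cite{bc11}, and applies the analysis of the Bregman proximal point method~\cite{eckstein93}, based on the three-point identity~\cite{ct93}. In finite dimensions, Laude~\cite{laude26} gives an ergodic analysis of that method through a restricted gap function built from the Fitzpatrick function.

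In this note, we keep the change of variables of~\cite{hy12,valkonen19,jv23} and dispense with the gap function, the Kuhn--Tucker operator and the sum theorem. We fix one point in the graph of $A$ and one in the graph of $B^{-1}$, and compare the affine function that they define with the tangent planes of a convex function. This gives a single inequality. One choice of the two points then yields boundedness, and another identifies the limits.

The ingredients have precedents. The tangent plane comparison is the three-point inequality of~\cite{ct93}, in a form that can be checked by inspection. Testing against points of a graph is Minty's device~\cite{minty62}, familiar in ergodic theorems such as~\cite{passty79}. The same affine functions define the half-spaces used by Alotaibi, Combettes and Shahzad~\cite{acs14} in a different algorithm. Our contribution is to combine these into a proof that invokes no auxiliary result.

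\section{Notation and hypotheses}

The hypotheses are those of~\cite{nurbekyan23}. The operators $A,B,C$ are as above. The functions $\psi_i:\mathcal{H}_i\to\mathbb{R}$, $i=1,2$, are convex and continuously Fr\'echet differentiable, with Bregman divergences
\[
    D_i(p,\bar p)=\psi_i(p)-\psi_i(\bar p)-\langle\nabla\psi_i(\bar p),p-\bar p\rangle.
\]
We write $z=(x,y)$ and $\|z\|^2=\|x\|^2+\|y\|^2$, and similarly for $\bar z$, $z^n$, $z^*$ and $Z^N=(X^N,Y^N)$. We suppose that, for some $\alpha>0$ and all $z,\bar z$,
\begin{equation}\label{eq:hyp}
    D_1(x,\bar x)+D_2(y,\bar y)-\langle C(x-\bar x),y-\bar y\rangle\geq\alpha\|z-\bar z\|^2.
\end{equation}
The left-hand side is $\psi(z)-\psi(\bar z)-\langle\nabla\psi(\bar z),z-\bar z\rangle$, where
\[
    \psi(z)=\psi_1(x)+\psi_2(y)-\langle Cx,y\rangle,\qquad
    \nabla\psi(z)=\big(\nabla\psi_1(x)-C^*y,\ \nabla\psi_2(y)-Cx\big).
\]
So~\eqref{eq:hyp} says that $\psi$ lies above each of its tangent planes by a quadratic margin.

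By definition, a monotone operator $M$ is maximal if, whenever $q\notin Mp$, there is $(p',q')\in\gra M$ with $\langle q'-q,p-p'\rangle>0$. This property is symmetric in the two coordinates, so $B^{-1}$ is maximally monotone.

The next lemma shows that the iterates exist and are unique; existence is~\cite[Lemma 1]{nurbekyan23}. It plays no part in the convergence proof.

\begin{lemma}\label{lma:step}
    Let $i\in\{1,2\}$ and let $M$ be maximally monotone on $\mathcal{H}_i$. For each $w\in\mathcal{H}_i$ there is exactly one $p$ with $w\in\nabla\psi_i(p)+Mp$.
\end{lemma}
\begin{proof}
    By~\eqref{eq:hyp}, the continuous function $\psi_i-\alpha\|\cdot\|^2$ is convex, so its gradient $G$ is maximally monotone~\cite[Theorem 20.25]{bauschke17}. A sum of two maximally monotone operators, one of which has full domain, is maximally monotone~\cite[Theorem 1]{rockafellar70}; this applies to $T=G+M$. For maximally monotone $T$ and $\lambda>0$, Minty's theorem~\cite{minty62} gives exactly one $p$ with $w\in\lambda p+Tp$. Take $\lambda=2\alpha$.
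\end{proof}

\section{The algorithm and its convergence}

The Bregman PDHG algorithm is\footnote{The display in~\cite{nurbekyan23} has $\sigma B^{-1}$ in the last line. This is a misprint: the proof there, and the reduction to~\eqref{eq:pdhg}, both use $B^{-1}$. The iteration as printed is~\eqref{eq:alg} for the operator $(\sigma B^{-1})^{-1}$ in place of $B$, and Theorem~\ref{thm:main} applies to it with that replacement.}
\begin{equation}\label{eq:alg}
    \begin{cases}
    x^{n+1}=(\nabla_xD_1(\cdot,x^n)+A)^{-1}(-C^*y^n),\\
    \tilde x^{n+1}=2x^{n+1}-x^n,\\
    y^{n+1}=(\nabla_yD_2(\cdot,y^n)+B^{-1})^{-1}(C\tilde x^{n+1}).
    \end{cases}
\end{equation}
The choice $\psi_1=\|\cdot\|^2/(2\tau)$, $\psi_2=\|\cdot\|^2/(2\sigma)$ gives back~\eqref{eq:pdhg}.

\begin{theorem}[{\cite[Theorem 1]{nurbekyan23}}]\label{thm:main}
    Suppose that~\eqref{eq:main} has a solution $z^*$, and run~\eqref{eq:alg} from any initial point. Then $\{Z^N\}$ is bounded, and each of its weak subsequential limits solves~\eqref{eq:main}.
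\end{theorem}

\begin{proof}
    For $n\geq1$, the iteration~\eqref{eq:alg} states that
    \begin{align*}
        u^n&:=\nabla\psi_1(x^{n-1})-\nabla\psi_1(x^n)-C^*y^{n-1}\in Ax^n,\\
        v^n&:=\nabla\psi_2(y^{n-1})-\nabla\psi_2(y^n)+C(2x^n-x^{n-1})\in B^{-1}y^n.
    \end{align*}
    Let $\ell_n=\psi(z^n)+\langle\nabla\psi(z^n),\cdot-z^n\rangle$ be the tangent plane of $\psi$ at $z^n$. The affine function $\ell_n-\ell_{n-1}$ has gradient $\nabla\psi(z^n)-\nabla\psi(z^{n-1})=-(u^n+C^*y^n,\,v^n-Cx^n)$. It is nonnegative at $z^n$, because $\ell_n(z^n)=\psi(z^n)\geq\ell_{n-1}(z^n)$.

    Fix $(x,u)\in\gra A$ and $(y,v)\in\gra B^{-1}$, and put $z=(x,y)$ and
    \[
        g(\xi,\eta)=\langle u+C^*\eta,\xi-x\rangle+\langle v-C\xi,\eta-y\rangle.
    \]
    The terms $\langle C^*\eta,\xi\rangle$ and $-\langle C\xi,\eta\rangle$ cancel, so $g$ is affine and continuous. Since $A$ and $B^{-1}$ are monotone,
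    \begin{equation}\label{eq:step}
    \begin{split}
        g(z^n)&\leq\langle u^n+C^*y^n,x^n-x\rangle+\langle v^n-Cx^n,y^n-y\rangle\\
        &=(\ell_n-\ell_{n-1})(z)-(\ell_n-\ell_{n-1})(z^n)\ \leq\ \ell_n(z)-\ell_{n-1}(z).
    \end{split}
    \end{equation}
    Summing over $n=1,\dots,N$, and bounding $\ell_N(z)$ by~\eqref{eq:hyp}, we get
    \begin{equation}\label{eq:key}
        N\,g(Z^N)+\alpha\|z^N-z\|^2\leq\psi(z)-\ell_0(z).
    \end{equation}

    First choose $z=z^*$, $u=-C^*y^*$ and $v=Cx^*$. Then $g\equiv0$, so~\eqref{eq:key} confines the iterates, and hence their averages, to a ball around $z^*$.

    Next let $(X,Y)$ be a weak subsequential limit of $\{Z^N\}$. Dividing~\eqref{eq:key} by $N$ and passing to the limit gives
    \begin{equation}\label{eq:limit}
        g(X,Y)=\langle u+C^*Y,X-x\rangle+\langle v-CX,Y-y\rangle\leq0
    \end{equation}
    for every choice of the two graph points. If $-C^*Y\in AX$, choose $(x,u)=(X,-C^*Y)$, which makes the first term zero. If not, the maximality of $A$ provides $(x,u)$ that makes it positive. In the same way, choose $(y,v)$ to make the second term zero if $CX\in B^{-1}Y$, and positive if not. By~\eqref{eq:limit}, neither term is positive. Hence both inclusions hold.
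\end{proof}

The two graph points are chosen together in the last step. This avoids the substitution $y=Y$ made at the corresponding place in~\cite{nurbekyan23}, which is informative only once $B^{-1}Y$ is known to be nonempty.

The tangent planes also give information about the iterates themselves, which~\cite{nurbekyan23} does not address. No uniform continuity of $\nabla\psi$ is needed.

\begin{proposition}
    Under the hypotheses of Theorem~\ref{thm:main}, each weak subsequential limit of $\{z^n\}$ also solves~\eqref{eq:main}.
\end{proposition}
\begin{proof}
    By~\eqref{eq:hyp}, the term discarded in~\eqref{eq:step} is at least $\alpha\|z^n-z^{n-1}\|^2$. The choice with $g\equiv0$ therefore gives $\alpha\|z^n-z^{n-1}\|^2\leq\ell_n(z^*)-\ell_{n-1}(z^*)$. Thus $\ell_n(z^*)$ is nondecreasing. It is bounded above by $\psi(z^*)$, so $z^n-z^{n-1}\to0$.

    Now fix any two graph points, with $z$ and $g$ as before. Since $\ell_n$ is affine and lies below $\psi$,
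    \[
        \ell_n(z)=2\ell_n(z^*)-\ell_n(2z^*-z)\geq2\ell_0(z^*)-\psi(2z^*-z)=:m.
    \]
    Summing~\eqref{eq:step} over $K$ consecutive indices gives $\sum_{j=1}^Kg(z^{n+j})\leq\psi(z)-m$ for all $n$ and $K$. If $z^{n_k}\rightharpoonup(X,Y)$, then $z^{n_k+j}\rightharpoonup(X,Y)$ for each $j$, and so $K\,g(X,Y)\leq\psi(z)-m$. Letting $K\to\infty$ yields~\eqref{eq:limit}, and we conclude as above.
\end{proof}

\end{document}
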